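# On local-to-global convergence of regularized Jacobi algorithms for convex optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper we ask whether a Jacobi algorithm converges globally at the rate predicted by its linearizations. We consider $m$ agents minimizing a twice continuously differentiable convex common cost, plus bounded convex local costs on compact sets. Let $\mu\le1$ be the largest number such that, at each feasible point, the Hessian of the common cost dominates $\mu$ times its own block diagonal. With quadratic regularization the answer is negative. For two agents, four variables and $\mu$ arbitrarily close to one, relative accuracy $\varepsilon$ can take $\Omega(\varepsilon^{-1/3})$ iterations for every constant weight. The answer is positive if the regularization is entropic and one randomly selected update is accepted per iteration, which gives the Gibbs sampler. We prove that its worst-case $L^2$ contraction factor, over all local costs and weights, is exactly the factor $1-\mu/m$ of the linearized damped iteration. For $\mu>0$ and $n$ variables, a decreasing weight then gives relative accuracy $\varepsilon$ with high probability in $O(m\sqrt n\,\mu^{-1}\log(n/\varepsilon))$ iterations, up to a logarithmic factor. This count assumes exact local sampling and involves no Lipschitz or growth constant. Finally, some power of $n$ is unavoidable for every method, randomized or not, that sees only the agents' subproblems at one feasible point per round.**

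***Index Terms*—Decentralized optimization, Jacobi algorithm, entropic regularization, Gibbs sampler, lower bounds.**

## I. Introduction

In this paper we study how quickly a group of agents can minimize a common convex cost when each repeatedly solves the problem in its own variables, with the other decisions held fixed. Simultaneous updates give the Jacobi algorithm, and sequential updates give the Gauss-Seidel algorithm [1]. One solves a whole subproblem, rather than taking a gradient step, in the hope that the number of iterations will reflect only how strongly the agents interact.

Local theory supports this hope. Let $H$ be the Hessian of the cost and $D$ its block diagonal. Near a nondegenerate unconstrained minimizer, the Jacobi algorithm is governed by the matrix $I-D^{-1}H$ [2]. Its spectral radius can be small however badly conditioned the individual subproblems are.

Global guarantees take a different form. The classical ones require contraction in a fixed norm [1]. Quadratic regularization removes this requirement [3], [4], and Banjac, Margellos and Goulart [5] prove linear convergence of the regularized algorithm under quadratic growth. Their rate depends on the ratio of a growth constant to a Lipschitz constant. Recent methods for games and saddle problems need only Lipschitz constants between blocks [6], [7]. These bounds still use constants measured in a fixed norm over the whole domain.

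This leaves a natural question. Suppose that the linearized iteration is fast *at every point*, in the sense that $H(x)\succeq\mu D(x)$ for all feasible $x$, while $H(x)$ itself varies arbitrarily. Is the nonlinear iteration fast as well? For a $C^2$ convex common cost and bounded convex local costs on compact sets, we prove the following.

1. Replace the quadratic regularizer by an entropy, and accept one randomly chosen update per iteration. The law of the iterate then contracts in $L^2$ by the factor $1-\mu/m$, as predicted by the linearization. For *every* common cost, this is the exact worst case over local costs and regularization weights (Theorem 1).
2. If $\mu>0$, decreasing the weight solves the original problem with high probability. Up to logarithmic factors, each digit of accuracy takes $m\sqrt n/\mu$ iterations (Theorem 2).
3. The algorithm of [3]–[5] has no such guarantee for any constant weight. With two agents and four variables it can be exponentially slower, even for $\mu$ arbitrarily close to one (Theorem 3).
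4. No method that sees only the agents' subproblems, at one feasible point per round, can replace $\sqrt n$ by a power of $\log n$ (Theorem 4).

The entropic iteration is the random-scan Gibbs sampler [8], known in game theory as logit response [9]. For Gaussian distributions, its rate and its relation to linear iterations are classical [10], [11]. Estimates for more general distributions, such as [12], use uniform curvature bounds. The closest result is due to Ascolani, Lavenant and Zanella [13]. In our notation they assume that $H_{ii}\preceq L_iI$ and $H\succeq\lambda\operatorname{diag}(L_iI)$ everywhere, and prove that relative entropy contracts by the factor $1-\lambda/m$. One always has $\mu\ge\lambda$, and $\lambda$ can vanish when $\mu$ does not. To our knowledge, the pointwise criterion is new. Its analogue for relative entropy is false (Remark 3).

Our proof of Theorem 1 uses the $L^2$ method for log-concave measures. The separation of diagonal and off-diagonal Hessian terms follows [14], [15], and the duality argument follows [16]. The difference is that we keep the single-agent terms intact instead of estimating them by constants. The weight schedule in Theorem 2 is that of Kalai and Vempala [17]. Theorem 4 uses the hidden-chain technique of [18], [19].

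Section II describes the problem and states the main result, which is proved in Section III. Section IV derives the iteration bound for optimization, Section V contains the two lower bounds, and Section VI concludes. An approximation argument is deferred to the Appendix.

### Notation

For $x=(x^1,\dots,x^m)$ we write $x^{-i}$ for the blocks other than $x^i$, and $\nabla_i$ for the gradient in $x^i$. The Euclidean norm is $\|\cdot\|$, the semidefinite order is $\succeq$, and $u_+:=\max\{u,0\}$. For a probability measure $\pi$, the inner product and norm of $L^2(\pi)$ are $\langle\cdot,\cdot\rangle_\pi$ and $\|\cdot\|_\pi$, and the variance is $\operatorname{Var}_\pi$. The total variation distance between two laws is the largest difference between the probabilities they assign to an event.

## II. Problem description and main result

### A. Quadratic and entropic regularization

Let $m\ge2$, $x^i\in\mathbb R^{n_i}$ and $n=\sum_in_i$. As in [5], the agents wish to solve

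$$\min_x\ h(x):=f(x)+\sum_{i=1}^mg_i(x^i).\tag{$\mathcal P$}$$

Put $X_i:=\operatorname{dom}g_i$ and $X:=X_1\times\dots\times X_m$.

*Assumption 1:*

a) Each $X_i$ is compact and has nonempty interior.

b) Each $g_i$ is convex, lower semicontinuous, and bounded on $X_i$.

c) The function $f$ is $C^2$ on a neighborhood of $X$ and convex on $X$.

An agent whose set has empty interior can work in its affine hull. We write

$$h^\star:=\min h,\qquad\Delta:=\sup_Xh-h^\star,\qquad h_i(z;x^{-i}):=f(z,x^{-i})+g_i(z),$$

and measure relative accuracy as $(h(x)-h^\star)/\Delta$. Let $H(x):=\nabla^2f(x)$, with blocks $H_{ij}(x)$, and let $D(x):=\operatorname{diag}(H_{11}(x),\dots,H_{mm}(x))$.

*Definition 1 (Pointwise Jacobi constant):* The constant $\mu$ is the largest number in $[0,1]$ such that

$$H(x)\succeq\mu D(x)\qquad\text{for all }x\in X.\tag{1}$$

This constant does not depend on the values of the private functions $g_i$. It is unchanged when the agents make separate affine changes of variables. Moving a smooth convex part of some $g_i$ into $f$ can only increase it.

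The method studied in [3]–[5] is the following.

**Algorithm 1** Jacobi algorithm with quadratic regularization

1: Choose $c\ge0$ and $x_0\in X$.
2: **For** $k=0,1,\dots$ and all $i$ in parallel, set
3: $\quad x_{k+1}^i=\operatorname{argmin}_z\{h_i(z;x_k^{-i})+c\|z-x_k^i\|^2\}$.

Another standard way to stabilize the Jacobi algorithm is damping. Each agent proposes a minimizer $z^i$ of $h_i(\cdot;x_k^{-i})$, and the $m$ points $(z^i,x_k^{-i})$ are averaged. For an unconstrained strictly convex quadratic, the error is then multiplied by

$$I-\tfrac1mD^{-1}H.\tag{2}$$

Positive semidefinite matrices satisfy $H\preceq mD$. Hence, if $D(x)$ is invertible on $X$, the largest spectral radius of (2) over $X$ is $1-\mu/m$.

The entropic version lets each agent choose a probability density $q$ on $X_i$ that minimizes

$$\int h_i(z;x_k^{-i})\,q(z)\,dz+\tau\int q(z)\ln q(z)\,dz.$$

The minimizer is proportional to $\exp(-h_i(\cdot;x_k^{-i})/\tau)$. We average the $m$ proposals as probability distributions, which means accepting one of them at random.

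**Algorithm 2** Damped Jacobi algorithm with entropic regularization

1: Choose weights $\tau_k>0$ and a random $x_0\in X$.
2: **For** $k=0,1,\dots$
3: $\quad$ Select $i$ uniformly from $\{1,\dots,m\}$.
4: $\quad$ Draw $x_{k+1}^i$ with density proportional to $\exp(-h_i(\cdot;x_k^{-i})/\tau_k)$.
5: $\quad$ Set $x_{k+1}^{-i}=x_k^{-i}$.

In both algorithms only agent $i$ needs to know $g_i$. We assume that the local steps are carried out exactly, and we count iterations rather than local computation.

### B. Statement of the main result

For a constant weight $\tau$, let $\pi$ be the probability measure with density proportional to $e^{-h/\tau}$.

*Theorem 1:* Under Assumption 1, run Algorithm 2 with a constant weight $\tau>0$. Suppose that the law of $x_0$ has density $\rho_0\in L^2(\pi)$ with respect to $\pi$. Then the density $\rho_k$ of $x_k$ satisfies

$$\|\rho_k-1\|_\pi\le\Big(1-\frac\mu m\Big)^k\|\rho_0-1\|_\pi.\tag{3}$$

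For every $f$ and $X$, no smaller factor is valid for all $\tau$, all $\rho_0$ and all admissible $g_i$ with domains $X_i$.

In particular, $\mu>0$ is necessary and sufficient for a linear rate that is uniform in the local costs and the weight.

*Remark 1:* A group of agents with $H_{ij}\equiv0$ for all distinct members can be treated as one agent. This leaves $D$ unchanged, and the members sample independently and in parallel. Thus $m$ can be replaced by the number of colors in any proper coloring of the interaction graph.

*Example 1:* For scalar agents on a graph of maximum degree $d\ge1$, let

$$f(x)=\sum_{\text{edges }\{i,j\}}(x^i-x^j)^4+\sum_i(x^i)^4.$$

If $|x^i|\ge|x^j|$, then

$$(x^i-x^j)^2(v_i^2+v_j^2)\le12(x^i)^2v_i^2+2(x^i-x^j)^2(v_i-v_j)^2.$$

Summing over edges gives $\mu\ge1/(12d+1)$. By Remark 1, the parallel iteration has a rate depending only on $d$, for all $g_i$ and $\tau$. Yet $H(0)=0$, and $f$ has no quadratic growth at its minimizer.

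## III. Proof of the main result

Let $E_i$ denote conditional expectation given $x^{-i}$ under $\pi$. It is the orthogonal projection of $L^2(\pi)$ onto the functions that do not depend on $x^i$. Resampling block $i$ changes a density $\rho$ into $E_i\rho$, so

$$\rho_{k+1}=P\rho_k,\qquad P:=\frac1m\sum_iE_i.$$

The operator $P$ is self-adjoint and positive semidefinite, and it fixes constants. Moreover,

$$\langle F,PF\rangle_\pi=\|F\|_\pi^2-\frac1m\sum_i\|F-E_iF\|_\pi^2.\tag{4}$$

Hence (3) follows from the next statement.

*Proposition 1 (Variance inequality):* For every $F\in L^2(\pi)$,

$$\mu\operatorname{Var}_\pi F\le\sum_{i=1}^m\|F-E_iF\|_\pi^2.\tag{5}$$

Dividing $h$ by $\tau$ does not change $\mu$, so we take $\tau=1$. We also suppose that each $X_i$ has smooth boundary and that $g_i$ is smooth up to this boundary. The Appendix removes these restrictions.

Define

$$\mathcal L_i\varphi:=-\operatorname{div}_i\nabla_i\varphi+\langle\nabla_ih,\nabla_i\varphi\rangle,\qquad\mathcal L:=\sum_i\mathcal L_i.$$

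We say that $\varphi\in C^\infty(X)$ satisfies the *$i$th boundary condition* if $\nabla_i\varphi(x)$ is tangent to $\partial X_i$ whenever $x^i\in\partial X_i$. Let $\mathcal C$ be the space of functions satisfying all $m$ conditions. Under the $i$th condition, integration by parts in $x^i$ gives, for $\psi\in C^1(X)$,

$$\langle\mathcal L_i\varphi,\psi\rangle_\pi=\int\langle\nabla_i\varphi,\nabla_i\psi\rangle\,d\pi,\qquad E_i\mathcal L_i\varphi=0.\tag{6}$$

We use the following consequence of the weighted Reilly formula [20]. Let $U$ be a convex body with smooth boundary, let $V\in C^2(U)$, and let $\varphi\in C^\infty(U)$ have zero normal derivative. Then

$$\int_U\big(\operatorname{div}\nabla\varphi-\langle\nabla V,\nabla\varphi\rangle\big)^2e^{-V}\ge\int_U\langle\nabla\varphi,\nabla^2V\,\nabla\varphi\rangle e^{-V}.\tag{7}$$

*Lemma 1:* Every $\varphi\in\mathcal C$ satisfies

$$\mu\sum_i\|\mathcal L_i\varphi\|_\pi^2\le\|\mathcal L\varphi\|_\pi^2.$$

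*Proof:* Apply (7) on $X_i$ with $x^{-i}$ fixed, and then integrate over $x^{-i}$. Since $g_i$ is convex,

$$\|\mathcal L_i\varphi\|_\pi^2\ge\int\langle\nabla_i\varphi,H_{ii}\nabla_i\varphi\rangle\,d\pi.\tag{8}$$

For $j\ne i$ we have

$$\nabla_i\mathcal L_j\varphi=\mathcal L_j\nabla_i\varphi+H_{ij}\nabla_j\varphi,$$

where $\mathcal L_j$ acts componentwise. The set $X_j$ does not depend on $x^i$, so each component of $\nabla_i\varphi$ satisfies the $j$th boundary condition. Using (6) first in block $i$ and then in block $j$, we obtain

$$\langle\mathcal L_i\varphi,\mathcal L_j\varphi\rangle_\pi=\int\|\nabla_j\nabla_i\varphi\|_{\mathrm F}^2\,d\pi+\int\langle\nabla_i\varphi,H_{ij}\nabla_j\varphi\rangle\,d\pi,$$

where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Drop the first integral and sum over $i\ne j$. By (1),

$$\begin{aligned}\|\mathcal L\varphi\|_\pi^2&\ge\sum_i\|\mathcal L_i\varphi\|_\pi^2+\int\langle\nabla\varphi,(H-D)\nabla\varphi\rangle\,d\pi\\&\ge\sum_i\|\mathcal L_i\varphi\|_\pi^2-(1-\mu)\int\langle\nabla\varphi,D\nabla\varphi\rangle\,d\pi.\end{aligned}$$

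By (8), the last integral is at most $\sum_i\|\mathcal L_i\varphi\|_\pi^2$. ∎

The product $X$ has corners, so we verify directly that $\mathcal C$ is large enough.

*Lemma 2:* For every $F\in L^2(\pi)$ with mean zero, there are $\varphi_r\in\mathcal C$ with $\mathcal L\varphi_r\to F$ in $L^2(\pi)$.

*Proof:* Let $\nu$ be the product measure on $X$ with density $\exp(-\sum_ig_i)$. The norms of $L^2(\nu)$ and $L^2(\pi)$ are equivalent. On $X_i$, the operator

$$\mathcal A_i:=-\operatorname{div}_i\nabla_i+\langle\nabla g_i,\nabla_i\rangle$$

has Neumann eigenfunctions that are smooth up to the boundary and form an orthonormal basis for the weight $e^{-g_i}$. Their tensor products $e_\alpha$ belong to $\mathcal C$ and form an orthonormal basis of $L^2(\nu)$. They satisfy $\mathcal Ae_\alpha=\lambda_\alpha e_\alpha$, where $\mathcal A:=\sum_i\mathcal A_i$.

By the Poincaré inequality and the Lax-Milgram theorem, there is $\varphi\in W^{1,2}(\operatorname{int}X)$ such that

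$$\int\langle\nabla\varphi,\nabla\psi\rangle\,d\pi=\int F\psi\,d\pi\qquad\text{for all }\psi\in W^{1,2}(\operatorname{int}X).$$

Put $G:=F-\langle\nabla f,\nabla\varphi\rangle\in L^2(\nu)$. Taking $\psi=e^fe_\alpha$ shows that the expansion coefficients satisfy $\lambda_\alpha\hat\varphi_\alpha=\hat G_\alpha$.

Let $\varphi_r$ be the partial sums of the expansion of $\varphi$. Then $\varphi_r\to\varphi$ and $\mathcal A\varphi_r\to G$. Also

$$\sum_\alpha\lambda_\alpha\hat\varphi_\alpha^2=\sum_\alpha\hat\varphi_\alpha\hat G_\alpha<\infty,$$

so $\nabla\varphi_r\to\nabla\varphi$ in $L^2$. Therefore $\mathcal L\varphi_r=\mathcal A\varphi_r+\langle\nabla f,\nabla\varphi_r\rangle\to F$. ∎

*Proof of Proposition 1:* We may assume that $\mu>0$ and that $F$ has mean zero. For $\varphi\in\mathcal C$, the second identity in (6), the Cauchy-Schwarz inequality and Lemma 1 give

$$\begin{aligned}\langle F,\mathcal L\varphi\rangle_\pi&=\sum_i\langle F-E_iF,\mathcal L_i\varphi\rangle_\pi\\&\le\Big(\frac1\mu\sum_i\|F-E_iF\|_\pi^2\Big)^{1/2}\|\mathcal L\varphi\|_\pi.\end{aligned}$$

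Letting $\mathcal L\varphi\to F$, as in Lemma 2, proves (5). ∎

It remains to prove that the factor is exact. We return to general sets $X_i$ and weights $\tau$.

*Proposition 2 (Sharpness):* For every $\mu'>\mu$ there are admissible $g_i$, a weight $\tau$ and a bounded function $F$ such that

$$\sum_i\|F-E_iF\|_\pi^2<\mu'\operatorname{Var}_\pi F.$$

*Proof:* If $\mu'>1$, take $F$ to be a single coordinate. Otherwise $H(\bar x)\succeq\mu'D(\bar x)$ fails at some point $\bar x$, which by continuity can be chosen in the interior of $X$.

Let $M:=H(\bar x)+\sigma I$, and let $M_D$ be its block diagonal. For small $\sigma>0$ there are $v\ne0$ and $\lambda\in(0,\mu')$ with $Mv=\lambda M_Dv$. On $X_i$ define

$$g_i(z):=-\langle\nabla_if(\bar x),z\rangle+\tfrac\sigma2\|z-\bar x^i\|^2.$$

Put $\xi:=(x-\bar x)/\sqrt\tau$. The quantity $(h(x)-h(\bar x))/\tau$ is at least $\sigma\|\xi\|^2/2$, and for fixed $\xi$ it tends to $\langle\xi,M\xi\rangle/2$ as $\tau\to0$. By dominated convergence, the mean of $\xi$ under $\pi$ tends to zero and its covariance tends to $M^{-1}$.

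Take $F:=\langle M_Dv,\xi\rangle$. Then

$$\operatorname{Var}_\pi F\to\langle v,M_Dv\rangle/\lambda.$$

The function $F-\langle v^i,(M\xi)^i\rangle$ does not depend on $x^i$. Hence

$$\sum_i\|F-E_iF\|_\pi^2\le\sum_i\big\|\langle v^i,(M\xi)^i\rangle\big\|_\pi^2\to\langle v,M_Dv\rangle.$$

The claim follows for small $\tau$. ∎

Center this function $F$, and take $\rho_0=1+aF$ with $a>0$ small. By (4), one iteration multiplies $\|\rho_0-1\|_\pi$ by more than $1-\mu'/m$. This completes the proof of Theorem 1.

*Remark 2:* Let $m=2$, and let $F(x^1)$ and $G(x^2)$ be centered with unit variance and correlation $r\ge0$ under $\pi$. Applying (5) to $F+G$ gives $\mu(2+2r)\le2(1-r^2)$, so $r\le1-\mu$. Thus the maximal correlation between the two agents is at most the worst spectral radius of the undamped Jacobi matrix $I-D^{-1}H$, when $D$ is invertible.

## IV. Convergence rate analysis

The rate in Theorem 1 does not deteriorate as $\tau\to0$. We can therefore remove the regularization gradually.

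*Theorem 2:* Let Assumption 1 hold with $\mu>0$ and $\Delta>0$, and let $\varepsilon,\delta\in(0,1)$. Define

$$\gamma:=\frac1{\sqrt{2n}},\qquad\tau^{(j)}:=2\Delta(1+\gamma)^{1-j},\quad j\ge1.$$

Let $J$ be the first index with $\tau^{(J)}\le\varepsilon\Delta/(2n+2\ln(2/\delta))$. Let each agent draw $x_0^i$ independently and uniformly from $X_i$. Run Algorithm 2 in $J$ stages, where stage $j$ consists of

$$N:=\Big\lceil\frac m\mu\ln\frac J\delta\Big\rceil$$

iterations with weight $\tau^{(j)}$. Then $h(x_{JN})-h^\star\le\varepsilon\Delta$ with probability at least $1-\delta$, and

$$J\le2+2\sqrt n\,\ln\frac{4(n+\ln(2/\delta))}{\varepsilon}.\tag{9}$$

The same proof applies if $\mu$ is replaced throughout by a positive lower bound and $\Delta$ by an upper bound. We need two standard estimates for

$$Z(\beta):=\int_Xe^{-\beta(h(x)-h^\star)}dx.$$

*Lemma 3 (cf. [17]):* For $\beta>0$ and $\gamma\in(0,1)$,

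$$Z((1-\gamma)\beta)\,Z((1+\gamma)\beta)\le(1-\gamma^2)^{-n}Z(\beta)^2,\qquad Z(\beta/2)\le2^nZ(\beta).$$

*Proof:* Translate the problem so that $0$ is a minimizer. Then

$$\beta^nZ(\beta)=\int_{\mathbb R^n}\exp\big(-\beta[h(y/\beta)-h^\star]\big)\,dy.$$

The function $\beta[h(y/\beta)-h^\star]$ is jointly convex in $(y,\beta)$ and nonincreasing in $\beta$. Marginals of log-concave functions are log-concave [21]. Hence $\beta^nZ(\beta)$ is log-concave and nondecreasing, which gives both inequalities. ∎

*Proof of Theorem 2:* Let $\pi_0$ be the uniform law on $X$, and let $\pi_j$ be the invariant law for the weight $\tau^{(j)}$. We first show that

$$\Big\|\frac{d\pi_{j-1}}{d\pi_j}-1\Big\|_{\pi_j}\le1.\tag{10}$$

For $j=1$ the density is at most $e^{1/2}$, so the square of the left-hand side is at most $e^{1/2}-1$. For $j\ge2$, put $\beta=1/\tau^{(j-1)}$. By Lemma 3, the square equals

$$\frac{Z((1-\gamma)\beta)\,Z((1+\gamma)\beta)}{Z(\beta)^2}-1\le\Big(1-\frac1{2n}\Big)^{-n}-1\le1.$$

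If stage $j$ started exactly from $\pi_{j-1}$, then by (3) and (10) it would end within total variation distance $\frac12e^{-N\mu/m}\le\delta/(2J)$ of $\pi_j$. Markov kernels do not increase this distance, so the errors of the stages add. The law of $x_{JN}$ is therefore within $\delta/2$ of $\pi_J$.

With $\beta=1/\tau^{(J)}$, Markov's inequality and Lemma 3 give

$$\pi_J[h>h^\star+\varepsilon\Delta]\le e^{-\beta\varepsilon\Delta/2}\,\frac{Z(\beta/2)}{Z(\beta)}\le\Big(\frac2e\Big)^n\frac\delta2.$$

This proves the probability bound. Finally, (9) follows from $\ln(1+\gamma)\ge3\gamma/4$, which holds because $n\ge2$. ∎

For comparison, the centralized center-of-gravity method uses $O(n\log(1/\varepsilon))$ cuts [22]. Up to logarithms, Theorem 2 gives fewer rounds when $m/\mu\ll\sqrt n$, and the agents exchange only their decisions.

## V. Lower bounds

Both constructions have two agents, and the $g_i$ are indicator functions. Fix $\theta\in(0,1)$. If

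$$\begin{bmatrix}\theta H_{11}&H_{12}\\H_{21}&\theta H_{22}\end{bmatrix}\succeq0\quad\text{on }X,\tag{11}$$

then $D\succeq0$ and $H\succeq(1-\theta)D$. Thus $f$ is convex on $X$ and $\mu\ge1-\theta$. Condition (11) holds for separable convex functions. It is preserved by sums and by affine substitutions that act separately on the two agents.

Put $b:=\theta^2/4$ and define

$$\phi(u,t):=u_+^3\,t^{-b},\qquad u\in\mathbb R,\ t>0.$$

This function is $C^2$, satisfies $\phi_{uu},\phi_{tt}\ge0$, and

$$\phi_{ut}^2=\frac{3b}{2(b+1)}\,\phi_{uu}\phi_{tt}\le\frac{\theta^2}2\,\phi_{uu}\phi_{tt}.\tag{12}$$

It therefore satisfies (11), even with $\phi_{tt}$ halved. We call such a term a *lock*. It stops the first agent from increasing $u$ while the second agent keeps $t$ small.

### A. Quadratic regularization

*Theorem 3:* For every $\theta\in(0,1)$ and every integer $K\ge2$, there are a problem satisfying Assumption 1 with $m=2$, $n=4$ and $\mu\ge1-\theta$, and a point $x_0\in X$, with the following property. For every $c\ge0$, Algorithm 1 satisfies

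$$h(x_k)-h^\star\ge\frac{\Delta}{(17K)^3}>0,\qquad k=0,\dots,K.\tag{13}$$

The same holds if only an arbitrary subset of the agents updates at each iteration.

The last sentence covers the Gauss-Seidel algorithm, and also Algorithm 2 with sampling replaced by exact minimization. By Theorem 2, for fixed $\theta$ and $\delta$ the entropic algorithm beats the accuracy in (13) after $O(\log K\log\log K)$ iterations.

*Proof:* Set

$$N:=2K,\quad B:=8/\theta^2,\quad A:=64BN,\quad W:=4BN^4,$$

and define $\eta>0$ by $\eta^b=1/(8AN^6)$. Agent 1 chooses $(s,w)\in[0,N]\times[0,W]$. Agent 2 chooses $y=(y_1,y_2)$ in the polygon with vertices $v_l=(l,l^2)$, $l=0,\dots,N$. The affine functions

$$t_j(y):=y_2-2jy_1+j^2$$

satisfy $t_j(v_l)=(l-j)^2$, so they are nonnegative on the polygon. Define

$$\begin{aligned}f:={}&\frac B2(N-s)^2-4sy_1+y_1^2+y_2+\frac{BN^2}{W}w\\&+A\sum_{j=0}^{N-1}\phi\Big(s-j-1,\ 1+\frac{t_j(y)}\eta\Big).\end{aligned}$$

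The quadratic part satisfies (11) because $4^2=2B\theta^2$. The locks satisfy it by (12). Bounding the terms separately gives

$$\Delta\le AN^4+(\tfrac32B+6)N^2\le65BN^5.$$

Start from $s=0$, $w=W$ and $y=v_0$. Since $520N^3<(17K)^3$, it suffices to show that $h(x_k)-h^\star\ge BN^2/8$ for $k\le K$. Put $c_0:=1/(32N^4)$.

*Large weights.* If $c>c_0$, each update decreases $w$ by at most $BN^2/(2c_0W)$. After $K$ updates the total decrease is at most $8BN^7/W\le W/2$. The term in $w$ alone then contributes at least $BN^2/2$ to the error.

*Small weights.* Let $c\le c_0$ and $I_a:=[a,a+\frac18]$. Suppose that the current point has $s\in I_a$ and $y=v_l$, for integers $a,l\le N-2$. We claim that agent 1 responds with $s\in I_{l+1}$ and agent 2 with $y=v_a$.

At $y=v_l$, every lock with $j\ne l$ has $(1+t_j/\eta)^{-b}\le\eta^b$. The derivative of the first agent's regularized cost at a candidate value $s'$ is therefore

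$$-B(N-s')-4l+3A(s'-l-1)_+^2+e,$$

where $|e|\le3AN^3\eta^b+2cN<1$. This derivative is negative at $s'=l+1$. At $s'=l+\frac98$ it is at least $3BN-(B+4)N-1>0$. Hence the minimizer lies in $I_{l+1}$.

For agent 2, consider the derivative at $v_a$ in the direction $v_p-v_a$, where $p\ne a$. The polynomial terms contribute

$$(p-a)^2-4(s-a)(p-a)\ge\tfrac12.$$

Locks with $j\ge a$ vanish identically in $y$. For $j<a$ we have $t_j(v_a)\ge1$ and $|t_j(v_p)-t_j(v_a)|\le N^2$. These locks together contribute at most $AN^6\eta^b=\frac18$ in absolute value. The squared diameter of the polygon is at most $2N^4$, so the regularizer contributes at most $4cN^4\le\frac18$ in absolute value. All these directional derivatives are thus positive, and $v_a$ is the unique minimizer. This proves the claim.

By induction, whichever agents update, the $k$th iterate has $s\in I_a$ and $y=v_l$ with $a\le\lceil k/2\rceil$ and $l\le\lfloor k/2\rfloor$. For $k\le K$ this gives $s\le N/2$, and so

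$$h(x_k)\ge\frac B2(N-s)^2+2l^2-4sl\ge\frac{BN^2}8-\frac{N^2}2.$$

Evaluating $f$ at $(s,w,y)=(N,0,v_N)$ gives $h^\star\le-2N^2+1$, which completes the proof. ∎

*Remark 3:* This example also shows that Theorem 1 has no analogue for relative entropy. At $\bar x=(0,0,v_0)$ the error is at least $BN^2/2$. Agent 2 cannot decrease $h$, and agent 1 can decrease it by at most $9BN/8$.

For a Lebesgue density $p$ on $X$,

$$\tau\operatorname{KL}(p\|\pi)=\int(h-h^\star)p+\tau\int p\ln p+\tau\ln Z(1/\tau).$$

Here $\int p\ln p\ge-\ln\operatorname{vol}X$, and the last term tends to zero with $\tau$. Start from the uniform law on a small neighborhood of $\bar x$ in $X$. Let $\tau\to0$ and then shrink the neighborhood. It follows that any one-step contraction factor for relative entropy that is valid for all $\tau$ is at least $1-9/(8N)$. Since $N$ is arbitrary, no factor below one depends only on $m$, $n$ and $\theta$.

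### B. Arbitrary methods

By a *Jacobi-type method* we mean any procedure of the following form. It knows $X$. In each round it selects a point $x\in X$ and is told all the functions $h_i(\cdot;x^{-i})$ on $X_i$ in full. After $K$ rounds it outputs a point of $X$. Its choices may depend measurably on all earlier answers and on a random seed. Both algorithms above are of this form, with any adaptive choice of weights.

*Theorem 4:* For every $\theta\in(0,1)$ there is a constant $C$ with the following property. For every $K\ge1$ there is a finite family of two-agent problems satisfying Assumption 1, with a common feasible set and

$$\mu\ge1-\theta,\qquad n\le CK^{31/\theta^2},\qquad\Delta\le CK^7.$$

Every Jacobi-type method with $K$ rounds has, on some member of the family, error at least $1/2$ with probability at least $3/4$.

Consequently, for fixed $m$ and $\theta$, the number of rounds cannot be bounded by a polynomial in $\log n$ and $\log(1/\varepsilon)$.

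*Proof:* Fix a smooth function $\omega:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. Put

$$C_0:=\sup\big(6(\omega')^2+|(\omega^2)''|\big)\ge6.$$

Define $T$, $\alpha$, $\eta$ and $d$ by

$$T:=K+1,\quad\alpha:=\frac1{8T},\quad\eta^{-b}:=\frac{54C_0}{b\,\theta^2\alpha^7},\quad d:=T+\Big\lceil\frac{8T^3}\eta\Big\rceil.$$

Note that $\eta\le\alpha$. Agent 1 chooses $u$ and agent 2 chooses $t$, both from the set

$$\Big\{z\in[0,1]^d\ \Big|\ \sum_lz_l\le T\Big\}.$$

Let $\psi(z):=(z/\alpha-1)_+^3$. For distinct indices $l_1,\dots,l_T\in\{1,\dots,d\}$, define

$$\begin{aligned}f(u,t):={}&-u_{l_1}+\alpha\sum_{l=1}^d\phi(u_l,t_l+\eta)\\&+\sum_{j=1}^{T-1}\omega(t_{l_j}/\eta)^2\,\psi(u_{l_j}-u_{l_{j+1}}).\end{aligned}$$

We call the terms of the last sum *links*. We have $n=2d$ and $\Delta\le1+\eta^{-b}+T\alpha^{-3}$, which give the stated bounds on $n$ and $\Delta$.

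*Step 1: Condition (11) holds.* Consider link $j$ as a function $\Psi(z,r):=\omega(r/\eta)^2\psi(z)$ of $z=u_{l_j}-u_{l_{j+1}}$ and $r=t_{l_j}$. Its Hessian satisfies (11) unless $z>\alpha$ and $\eta<r<2\eta$.

In that region $u_{l_j}>\alpha$. By (12), the lock with index $l_j$ can give up half of its second derivative in $r$ and still satisfy (11). The amount given up is

$$R:=\frac\alpha2\,\phi_{tt}(u_{l_j},r+\eta)\ge\frac{b\,\alpha^4}{54}\,\eta^{-b-2}=\frac{C_0}{\theta^2\alpha^3\eta^2}.$$

Since $(\psi')^2=\frac32\psi\psi''$, we have

$$\Psi_{zr}^2=\frac{6(\omega')^2\psi}{\eta^2}\,\Psi_{zz},\qquad\Psi_{rr}=\frac{(\omega^2)''\psi}{\eta^2}.$$

As $\psi\le\alpha^{-3}$ on the feasible set, it follows that

$$\Psi_{rr}+R\ge0,\qquad\Psi_{zr}^2\le\theta^2\Psi_{zz}(\Psi_{rr}+R).$$

Different links use different locks, so summing proves (11).

*Step 2: A good point must have $u_{l_T}>\alpha$.* Set $u_l=t_l=1$ at the indices $l_1,\dots,l_T$ and zero elsewhere. This gives $h^\star\le-1+\alpha T=-\frac78$.

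Now suppose that $u_{l_T}\le\alpha$. If $u_{l_1}\le\frac14$, then $f\ge-\frac14$. Otherwise $u_{l_j}-u_{l_{j+1}}>2\alpha$ for some $j$. If $t_{l_j}\ge2\eta$, link $j$ is at least one. If $t_{l_j}<2\eta$, the lock with index $l_j$ is at least $8\alpha^4(3\eta)^{-b}\ge1$. In both cases $f\ge0$. Hence $u_{l_T}\le\alpha$ implies an error of at least $\frac58$.

*Step 3: The indices are revealed one at a time.* Choose the distinct indices uniformly at random. Say that a point $(u,t)$ *touches* $l$ if $u_l>\alpha$ or $t_l>\eta$. A feasible point touches at most $2T/\eta$ indices.

If a queried point does not touch $l_j$, then link $j$ vanishes identically in both subproblems. For agent 1 its first factor is zero, and for agent 2 its second factor is zero.

Consider a modified run in which round $k$ is answered with all links $j\ge k$ deleted. Regard the output as the $T$th point. The $k$th point of this run depends only on the seed and on $l_1,\dots,l_{k-1}$. Given these, each $l_j$ with $j\ge k$ is uniform over at least $d-T$ indices. The probability that, for some $k$, the $k$th point touches one of $l_k,\dots,l_T$ is therefore at most

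$$T^2\cdot\frac{2T}{\eta(d-T)}\le\frac14.$$

Outside this event, the true and modified runs coincide by induction on $k$, and the output has $u_{l_T}\le\alpha$. Step 2 and averaging over the indices complete the proof. ∎

## VI. Conclusion

In this paper we examined whether pointwise bounds on the Jacobi iteration matrix control global convergence for convex problems. With a constant quadratic regularization they do not, even for two agents and four variables. With entropic regularization and random selection they determine the worst-case $L^2$ rate exactly. For $\mu>0$ this yields a decentralized optimization method whose iteration count involves no Lipschitz or growth constant.

Two questions remain open. For two agents and $\mu\ge1-\theta$, our bounds place the optimal exponent of $n$ between $\theta^2/31$ and $1/2$, but do not determine it. Also, Algorithm 2 updates agents simultaneously only when they do not interact. We do not know whether a similar guarantee holds with simultaneous updates under dense coupling.

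## Appendix

We show that (5) for smooth data implies (5) in general. As before, $\tau=1$.

For each $i$, choose convex bodies $X_i^r\subset\operatorname{int}X_i$ with smooth boundary, such that every point of $\operatorname{int}X_i$ lies in $X_i^r$ for all large $r$. The function $g_i$ is continuous on $\operatorname{int}X_i$. Mollification therefore gives smooth convex functions $g_i^r$ with $|g_i^r-g_i|\le1/r$ on $X_i^r$.

Let $\pi^r$ be the law on $\prod_iX_i^r$ with density proportional to $\exp(-f-\sum_ig_i^r)$. The densities $d\pi^r/d\pi$ are uniformly bounded and converge to one almost everywhere.

Condition (1) holds on the smaller sets, so (5) holds for $\pi^r$. Conditional expectation under $\pi^r$ is the best approximation in $L^2(\pi^r)$ by functions of $x^{-i}$. With $E_i$ still taken under $\pi$, we obtain for every $F\in L^2(\pi)$

$$\mu\operatorname{Var}_{\pi^r}F\le\sum_i\int(F-E_iF)^2\,d\pi^r.$$

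Dominated convergence gives (5). ∎

This argument uses neither compactness of $X$ nor boundedness of the $g_i$. Hence (3) and (5) hold whenever the $g_i$ are convex, $f$ is $C^2$ and convex on $\operatorname{int}X$ and satisfies (1) there, and $0<\int e^{-h/\tau}<\infty$.
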